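# Block Sparse Bayesian Learning: A Quadratic Threshold for the Diversified Evidence with Learned AR(1) Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified block sparse Bayesian learning (DivSBL) gives every entry its own variance and every block an AR(1) correlation matrix. When the correlations are held fixed, the global minimum of its cost is known to recover $K_0$ blocks of length $L$ from $2K_0L$ noiseless measurements. We show that the requirement becomes quadratic in $L$ when the cost is also minimized over the AR(1) coefficients. For $L\ge3$, the worst-case noiseless threshold is exactly $K_0L(L+1)$. For Gaussian matrices with at least three times as many columns as rows, but $e^{o(L)}$ columns, and for full blocks of mixed sign, there is a sharp transition at $K_0L^2/2$ as $L\to\infty$. For Gaussian signals and between $2K_0L$ and a small multiple of $K_0L^2$ measurements, every global minimizer has normalized squared error at least $1/2-\varepsilon$. This last bound allows noise, larger Toeplitz families, and any constraint that permits equal correlation matrices. Allowing signed standard deviations restores the noiseless guarantee at $2K_0L$. The results concern minimizers of the cost, rather than the output of a particular iteration.

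## 1 Introduction

Compressed sensing [1] seeks a sparse vector $x\in\mathbb R^N$ from $M\le N$ measurements

$$y=\Phi x+n. \tag{1}$$

The matrix $\Phi$ has the Unique Representation Property (URP) [2] if any $M$ of its columns are independent. In the block sparse setting, $x$ consists of $g$ blocks of length $L$, of which only $K_0$ are non-zero. Under URP, $2K_0L$ noiseless measurements determine $x$ [3]. Sparse Bayesian Learning (SBL) [4] fits a Gaussian prior by maximizing the evidence and returns the posterior mean. Two lines of work on it are relevant here.

**Fixed correlations.** In the noiseless limit, the global minimum of the SBL cost gives the sparsest solution [5], because the log-determinant counts rank [6]. Zhang and Rao [7] extended this to correlated sources. Zhang, Zhu and Xia [9] introduced DivSBL, in which the entries of a correlated block have separate variances. Their Theorem 4.1 gives recovery for $K_0<(M+1)/(2L)$, whatever the correlation matrices. Its proof fixes these matrices before the noise variance tends to zero.

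**Learned correlations.** In practice the correlations are estimated from $y$, under restrictions meant to prevent overfitting. Block SBL (BSBL) [8] makes them equal and AR(1), and cites the global minimum property as the reason such restrictions may be imposed. DivSBL keeps the AR(1) form and relaxes equality to a weak constraint. Its authors propose better weak constraints as future work. Later studies treat coupled variances [10] and the large-system behavior of classical SBL [11]. We know of no earlier threshold for the joint minimum over entrywise variances and AR(1) correlations.

In this paper, we determine that threshold. As an AR(1) coefficient tends to one, a diversified block can represent any non-negative vector with a covariance of rank one. A full block with mixed signs still needs rank $L$. About $2M/L$ incorrect blocks therefore explain Gaussian measurements at rank $2M/L$, while the truth needs rank $K_0L$. The table lists the resulting noiseless measurement counts.

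| Variances | Correlations | Measurements | Source |
|---|---|---|---|
| diversified | fixed | $2K_0L$ suffice under URP | [9] |
| **diversified** | **learned AR(1)** | **exactly $K_0L(L+1)$ for worst-case URP** | Theorem 3.3 |
| **diversified** | **learned AR(1)** | **transition at $K_0L^2/2$ for Gaussian $\Phi$** | Theorem 3.4 |
| signed standard deviations | learned AR(1) | $2K_0L$ suffice under URP | Proposition 3.5 |
| one per block | learned AR(1) | $2K_0L$ suffice for Gaussian $\Phi$ | Proposition 3.5 |

Theorem 4.3 turns the failure into a constant error at finite noise levels, and shows that richer stationary models do not remove it. Theorem 3.6 shows that the truth can survive as a local minimum.

## 2 Diversified block sparse Bayesian model

### 2.1 Prior and learned correlations

The prior of [9] is $x\sim\mathcal N(0,\Sigma_0)$, where

$$\Sigma_0=\operatorname{diag}(\Sigma_1,\dots,\Sigma_g),\qquad \Sigma_i=G_iB_iG_i,\qquad G_i=\operatorname{diag}(\sqrt{\gamma_{i1}},\dots,\sqrt{\gamma_{iL}}),$$

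and each $B_i$ is a correlation matrix. A *model* $\mathcal M$ is a set of such matrices $\Sigma_0$. Write $B(r)=(r^{|j-l|})_{j,l\le L}$. Let $\mathcal A$ be the model with arbitrary variances and $B_i=B(r_i)$, $r_i\in[-1,1]$.

An **AR model** is a subset of $\mathcal A$ that contains every $\Sigma_0$ with $r_1=\dots=r_g\in(-1,1)$. This covers free coefficients and equal coefficients, with or without the endpoints $\pm1$. It also covers any weak constraint $\psi(B_i)=\psi(B)$ in which the reference matrix $B$ is optimized too.

Algorithm 1 of [9] replaces each $B_i$ by some $B(r_i)$ in every iteration. Its dual ascent step does not restrict $r_i$: that step multiplies $B_i$ by a scalar, which cancels in the ratio defining $r_i$.

### 2.2 Posterior estimation

For noise precision $\beta$, put $\Sigma_y=\beta^{-1}I+\Phi\Sigma_0\Phi^\top$. The estimate and the cost are

$$\mu=\Sigma_0\Phi^\top\Sigma_y^{-1}y,\qquad \mathcal F_\beta(\Sigma_0)=\log\det(I+\beta\Phi\Sigma_0\Phi^\top)+y^\top\Sigma_y^{-1}y .$$

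The cost is the negative of the objective in [9], plus $M\log\beta$.

A *near-minimizer* is an element of $\mathcal M$ whose cost is at most $\inf_{\mathcal M}\mathcal F_\beta+1$. Suppose $y=\Phi x$ and $\beta\to\infty$. The model **recovers** $x$ if $\mu\to x$ for every choice of near-minimizers. It **misses** $x$ if $\liminf\|\mu-x\|>0$ for every such choice.

We use three standard facts. First, $\mu$ minimizes $\beta\|y-\Phi z\|^2+z^\top\Sigma_0^+z$ over the range of $\Sigma_0$. With $q=\mu^\top\Sigma_0^+\mu$,

$$y^\top\Sigma_y^{-1}y=\beta\|y-\Phi\mu\|^2+q,\qquad \mu_i\mu_i^\top\preceq q\,\Sigma_i\ \text{ for each block } i. \tag{2}$$

Second, if some $\Sigma_0$ in the closure of $\mathcal M$ has rank at most $k$, and its range contains a solution of $\Phi z=y$, then

$$\inf\nolimits_{\mathcal M}\mathcal F_\beta\le k\log\beta+O(1). \tag{3}$$

Third, if $\Sigma_0\succeq VHV^\top$ with $H\succeq0$ and $V^\top\Phi^\top\Phi V\succeq\sigma^2I$, then

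$$\mathcal F_\beta(\Sigma_0)\ge\log\det(I+\beta\sigma^2H)+q. \tag{4}$$

Throughout, $s=K_0L$, and $S$ is a union of $K_0$ blocks containing the support of $x$. We write $P_S$ for the coordinate projector onto $S$, and $\sigma_S$ for the least singular value of $\Phi_S$. The index $i$ refers to blocks, and $j,l$ refer to entries.

## 3 Global minimum and local minima

Let $\mathcal O\subset\mathbb R^L$ be the union of the four closed orthants with sign patterns $\pm(1,1,1,\dots)$ and $\pm(1,-1,1,\dots)$. A block outside $\mathcal O$ is *mixed*. The signal $x$ is **fully mixed** if each of its $K_0$ blocks is mixed and has no zero entry. Independent centered Gaussian entries have this property with probability $(1-2^{2-L})^{K_0}$. Define

$$\rho(z)=\sum_{i=1}^g\rho(z_i),\qquad \rho(z_i)=\begin{cases}0,&z_i=0,\\ 1,&z_i\in\mathcal O\setminus\{0\},\\ \|z_i\|_0,&z_i\notin\mathcal O.\end{cases}$$

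### 3.1 Analysis of global minimum

Two lemmas relate the cost to $\rho$. They are uniform in the correlations, which may degenerate as $\beta$ grows. The proofs are in Appendix A.

**Lemma 3.1.** *Let $\Sigma=GB(r)G$, with $G$ diagonal and non-negative and $|r|\le1$. Suppose $ww^\top\preceq q\Sigma$ with $q>0$.*

*(i) There is a unit vector $v\in\mathcal O$ with $\Sigma\succeq q^{-1}\|w\|_\infty^2\,vv^\top$.*

*(ii) If $w$ is mixed, then $\Sigma\succeq(4Lq)^{-1}\operatorname{diag}(w_1^2,\dots,w_L^2)$.*

**Lemma 3.2.** *Let $y=\Phi x$, and let $\Sigma_0=\Sigma_0(\beta)$ satisfy $\mathcal F_\beta\le k\log\beta+O(1)$ for an integer $k\ge1$. Obtain $z$ from $\mu$ by zeroing the entries of modulus below $\theta=\beta^{-1/(4k+4)}$. Then $z-\mu\to0$ and $\Phi(z-x)\to0$. Moreover, for all large $\beta$:*

*(i) if the columns in any $k+1$ blocks of $\Phi$ are independent, then $z$ has at most $k$ non-zero blocks;*

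*(ii) if $\Sigma_0\in\mathcal A$ and $\ker\Phi$ contains no $h\ne0$ with $\rho(h)\le k+1$, then $\rho(z)\le k$.*

Lemma 3.1 also bounds the cost of being close to the truth. Let $x$ be fully mixed and put $a=\frac12\min_{j\in S}|x_j|$. Suppose $\Sigma_0\in\mathcal A$ and $\|\mu-x\|\le a$. On $S$, the entries of $\mu$ then have the signs of $x$ and modulus at least $a$. By (2), Lemma 3.1(ii) and (4),

$$\Sigma_0\succeq\frac{a^2}{4Lq}P_S,\qquad \mathcal F_\beta\ge q+s\log\frac{\beta\sigma_S^2a^2}{4Lq}\ge s+s\log\frac{\beta\sigma_S^2a^2}{4Ls}. \tag{5}$$

**Theorem 3.3 (worst-case threshold).** *Let $L\ge3$ and $K_0\ge1$.*

*(a) If $M\ge K_0L(L+1)$ and $\Phi$ has URP, then every AR model recovers every signal with at most $K_0$ non-zero blocks. The same holds for any model containing all non-negative diagonal matrices.*

*(b) If $K_0L\le M<K_0L(L+1)\le N$, then for every fully mixed $x$ there is a URP matrix $\Phi$ for which every AR model misses $x$.*

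The proof is in Appendix B. Under joint minimization, the condition $K_0<(M+1)/(2L)$ of [9] thus becomes

$$K_0<\frac{M+1}{L(L+1)},$$

and this cannot be relaxed by one measurement. The matrix in (b) is highly coherent. The next theorem shows that typical matrices gain only a factor of two.

**Theorem 3.4 (Gaussian phase transition).** *Fix $\varepsilon\in(0,1)$ and let $L\to\infty$, with $K_0,M,N$ depending on $L$. Let $\Phi$ have i.i.d. centered Gaussian entries, and let $x$ be a deterministic signal with $K_0$ non-zero blocks. With probability tending to one:*

*(a) if $M\ge(1+\varepsilon)K_0L^2/2$ and $\log N=o(L)$, then every AR model recovers $x$;*

*(b) if $2K_0L\le M\le(1-\varepsilon)K_0L^2/2$, $N\ge3M$ and $x$ is fully mixed, then every AR model misses $x$.*

The proof, in Appendix C, uses Wendel's theorem [12], which also underlies the orthant thresholds of Donoho and Tanner [13]. In this regime, a fully mixed signal with $s$ non-zero entries is recovered only if $L\le(2+o(1))M/s$. The global minimum is therefore sensitive to the preset block size.

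### 3.2 Connections to classical models

The Gaussian loss arises from combining entrywise variances with a restricted set of sign patterns. Removing either feature removes it, as shown in Appendix D.

**Proposition 3.5.** *Let $M\ge2K_0L$. Every signal with at most $K_0$ non-zero blocks is recovered in each of these cases.*

*(i) $\Phi$ has URP, and $\mathcal A$ is enlarged by allowing diagonal $G_i$ with entries of either sign, or by allowing arbitrary correlation matrices.*

*(ii) $\Phi$ is Gaussian, and $\mathcal A$ is restricted to $G_i=\sqrt{\gamma_i}\,I$, as in BSBL. Here the conclusion holds almost surely.*

### 3.3 Analysis of local minima

**Theorem 3.6.** *Let $\Phi$ have URP with $M\ge(K_0+1)L$. Let $x$ be fully mixed and $y=\Phi x$. On any closed AR model, $\mathcal F_\beta$ has, for all large $\beta$, a local minimizer such that $\mu\to x$ as $\beta\to\infty$.*

The proof is in Appendix E. In the range of Theorem 3.4(b), the truth is thus approached by local minima that are not global. Our lower bounds are therefore compatible with the good experimental results of the local algorithm in [9].

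## 4 Global minimum under noise

We now allow noise and arbitrary stationary correlations. Two further lemmas, proved in Appendix F, replace Lemma 3.1. The first is a known consequence of determinantal sampling; see Dereziński, Khanna and Mahoney [14]. The second rests on Warren's theorem [15]. Comparing such algebraic counts with random signs follows Alon, Frankl and Rödl [16].

**Lemma 4.1.** *Let $H=AA^\top$. For every vector $w$ there is a set $J$ of columns of $A$ with*

$$|J|+\operatorname{dist}(w,\operatorname{span}A_J)^2\le\operatorname{tr}\big(H(I+H)^{-1}\big)+w^\top(I+H)^{-1}w.$$

**Lemma 4.2.** *For $p\ge1$, consider all vectors with entries $v_t=\sum_{k=1}^p(\alpha_k\cos\omega_kt+\alpha_k'\sin\omega_kt)$, $0\le t<L$, with arbitrary real coefficients and frequencies. They are covered by at most $\big(8e(1+L/p)\big)^{4p}$ closed orthants.*

**Theorem 4.3 (constant error).** *For every $\varepsilon\in(0,\frac12)$ and $\kappa\ge1$ there is $c>0$ with the following property. Suppose*

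$$N\ge3M,\qquad 2K_0L\le M\le cK_0L^2 .$$

*Let $\Phi$ have i.i.d. $\mathcal N(0,1/M)$ entries. Let $x$ be an independent centered Gaussian vector supported on $S$, whose covariance has trace $s$ and operator norm at most $\kappa$.*

*With probability at least $1-e^{-cs}$, the following holds for all noise vectors with $\|n\|^2\le s$ and all $\beta\ge1$. Let $\mathcal M$ be any model such that*

- *(A) for some $r$ with $0\le1-r\le cs/(\beta M)$, it allows $B_1=\dots=B_g=B(r)$ with arbitrary variances;*
- *(B) its correlation matrices are always Toeplitz; or they are always equal across blocks, and $K_0\ge L/c$.*

*Then every near-minimizer of $\mathcal F_\beta$ on $\mathcal M$ satisfies*

$$\|\mu-x\|^2\ge\Big(\frac12-\varepsilon\Big)\|x\|^2 .$$

The proof is in Appendix G. We note four consequences.

**The prior may be correctly specified.** The blocks of $x$ can be independent AR(1) sequences with any fixed coefficient $r_0\in(-1,1)$, taking $\kappa=(1+|r_0|)/(1-|r_0|)$.

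**Weak constraints and richer stationary models do not help.** Every AR model satisfies (A) and (B) for every $\beta$. So do higher-order AR and ARMA families, and the family of all Toeplitz correlation matrices. Condition (A) survives any constraint that permits equal correlation matrices.

**Singular correlations are not needed.** With $\mathrm{SNR}=\beta s/M$, condition (A) reads $1-r\le c(s/M)^2/\mathrm{SNR}$. At fixed SNR and fixed $M/s$, it holds for a fixed $r<1$, independent of the dimension. We make no claim about the particular cap $0.99$ used in [8].

**The order $K_0L^2$ is optimal.** The conclusion includes $n=0$ and arbitrarily large $\beta$. By Theorem 3.3(a), it fails once $M\ge K_0L(L+1)$.

## 5 Conclusions

The linear measurement guarantee of DivSBL does not extend to joint minimization over variances and AR(1) correlations. Under the stated assumptions, the noiseless threshold is $K_0L(L+1)$ in the worst case and asymptotically $K_0L^2/2$ for Gaussian matrices. Larger Toeplitz families keep the quadratic order, whereas signed standard deviations restore the linear guarantee without adding continuous parameters. Open questions include the Gaussian transition at sampling rates above $1/3$, weak constraints on non-stationary correlations, and conditions under which a local algorithm finds the minimum of Theorem 3.6.

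## References

[1] D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory*, 52(4), 2006.

[2] I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS. *IEEE Trans. Signal Process.*, 45(3), 1997.

[3] Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. *IEEE Trans. Inf. Theory*, 55(11), 2009.

[4] M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 1, 2001.

[5] D. P. Wipf and B. D. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*, 52(8), 2004.

[6] D. P. Wipf, J. P. Owen, H. T. Attias, K. Sekihara and S. S. Nagarajan. Robust Bayesian estimation of the location, orientation, and time course of multiple correlated neural sources using MEG. *NeuroImage*, 49(1), 2010.

[7] Z. Zhang and B. D. Rao. Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning. *IEEE J. Sel. Top. Signal Process.*, 5(5), 2011.

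[8] Z. Zhang and B. D. Rao. Extension of SBL algorithms for the recovery of block sparse signals with intra-block correlation. *IEEE Trans. Signal Process.*, 61(8), 2013.

[9] Y. Zhang, Z. Zhu and Y. Xia. Block sparse Bayesian learning: A diversified scheme. *NeurIPS*, 2024. arXiv:2402.04646.

[10] Y. Zhang, Z. Zhu and Y. Xia. SPP-SBL: Space-power prior sparse Bayesian learning for block sparse recovery. arXiv:2505.08518, 2025.

[11] F. Xiao and D. T. M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

[12] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

[13] D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 43, 2010.

[14] M. Dereziński, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

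[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[16] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[17] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

[19] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Write $G=\operatorname{diag}(\sqrt{\gamma_j})$. The hypothesis gives $\gamma_j\ge w_j^2/q$.

(i) We may assume $w\ne0$. Choose $j$ with $|w_j|=\|w\|_\infty$ and put $u=\Sigma e_j/\sqrt{\gamma_j}$. By Cauchy–Schwarz, $\Sigma\succeq uu^\top$. The entries of $u$ are $\sqrt{\gamma_l}\,r^{|j-l|}$, so $u\in\mathcal O$ and $\|u\|^2\ge\gamma_j$. Take $v=u/\|u\|$.

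(ii) The matrix $\operatorname{diag}((-1)^j)$ preserves $\mathcal O$ and conjugates $B(r)$ to $B(-r)$. We may therefore assume $r\ge0$.

Let $w_j\ne0$. Since $w$ is mixed, some $w_l$ has the opposite sign. Testing $ww^\top\preceq q\Sigma$ on $e_j/\sqrt{\gamma_j}-e_l/\sqrt{\gamma_l}$ gives

$$\frac{w_j^2}{\gamma_j}\le\Big(\frac{w_j}{\sqrt{\gamma_j}}-\frac{w_l}{\sqrt{\gamma_l}}\Big)^2\le2q(1-r^{|j-l|})\le2Lq(1-r).$$

In particular $r<1$. The spectral density $(1-r^2)/|1-re^{\mathrm i\omega}|^2$ is at least $(1-r)/(1+r)$, so $B(r)\succeq\frac{1-r}{2}I$. Hence $\Sigma\succeq\frac{1-r}{2}G^2\succeq(4Lq)^{-1}\operatorname{diag}(w_j^2)$. ∎

*Proof of Lemma 3.2.* By (2), both $q$ and $\beta\|\Phi(\mu-x)\|^2$ are $O(\log\beta)$. Since $\theta\to0$, the two limits follow.

Suppose that (i) or (ii) fails for arbitrarily large $\beta$. We construct $V$ with $k+1$ orthonormal columns such that

$$\Sigma_0\succeq\frac{\theta^2}{4Lq}VV^\top,\qquad V^\top\Phi^\top\Phi V\succeq\sigma^2I,$$

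where $\sigma>0$ does not depend on $\beta$.

For (i), take the vectors $\mu_i/\|\mu_i\|$ from $k+1$ blocks with $z_i\ne0$, and use (2). There are finitely many choices of blocks, which gives $\sigma$.

For (ii), each block with $z_i\in\mathcal O\setminus\{0\}$ supplies one vector, by Lemma 3.1(i). If $z_i$ is mixed, so is $\mu_i$, because zeroing entries preserves $\mathcal O$. Lemma 3.1(ii) then supplies the coordinate vectors on the support of $z_i$. This gives $\rho(z)$ orthonormal vectors, and we keep $k+1$ of them.

Their span lies in $\{\rho\le k+1\}$. This set is a finite union of products of copies of $\mathcal O$ and coordinate subspaces, so it is a closed cone. It meets $\ker\Phi$ only at zero, and compactness gives $\sigma$.

In both cases, (4) yields

$$\mathcal F_\beta\ge(k+1)\log\frac{\beta\sigma^2\theta^2}{4Lq}\ge\Big(k+\frac12\Big)\log\beta-O(\log\log\beta), \tag{6}$$

which contradicts the hypothesis. ∎

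## B Proof of Theorem 3.3

(a) Applying (3) to $P_S$ gives $\inf\mathcal F_\beta\le s\log\beta+O(1)$. Since $(s+1)L\le(s+K_0)L\le M$, Lemma 3.2(i) applies with $k=s$. The vector $z-x$ eventually occupies at most $s+K_0$ blocks, and so has at most $M$ non-zero entries. URP and $\Phi(z-x)\to0$ give $z\to x$. Hence $\mu\to x$.

(b) Since $g\ge K_0+s$, there is a union $T$ of $s$ blocks disjoint from $S$. The vector $h=x-\mathbf 1_T$ has $s+sL>M$ non-zero entries. Consider the linear space $\mathcal V=\{\Phi:\Phi h=0\}$.

Any set of $M$ columns omits an index in the support of $h$, so those columns can be prescribed freely within $\mathcal V$. Every maximal minor is thus a non-zero polynomial on $\mathcal V$. It follows that URP matrices are dense in $\mathcal V$.

Choose $\Phi^0\in\mathcal V$ with orthonormal columns on $S$, and with every column in $T$ equal to $\Phi^0_Sx_S/(sL)$. For $\Phi\in\mathcal V$, let $W$ be the $M\times s$ matrix with columns $\Phi_i\mathbf 1$, one for each block in $T$. At $\Phi^0$ it has rank one, so $\det(W^\top W)=0$. Hence, for every $\delta>0$, some URP matrix $\Phi\in\mathcal V$ has $\sigma_S\ge\frac12$ and $\det(W^\top W)<\delta$.

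Take $\Sigma_i=\mathbf 1\mathbf 1^\top$ on $T$ and $\Sigma_i=0$ elsewhere. This point lies in the closure of every AR model, and $y=\Phi\mathbf 1_T$. For large $\beta$,

$$\inf\mathcal F_\beta\le\log\det(I+\beta W^\top W)+s\le s\log\beta+\log\delta+s.$$

Choose $\delta$ with $\log\delta<s\log\big(a^2/(16Ls)\big)-1$. By (5), every near-minimizer then has $\|\mu-x\|>a$. ∎

## C Proof of Theorem 3.4

Wendel's theorem [12] states that the convex hull of $d$ independent standard Gaussian vectors in $\mathbb R^M$ contains the origin with probability $\Pr\{\operatorname{Bin}(d-1,\frac12)\ge M\}$.

(a) Let $\mathcal K=\{h:\rho(h-P_Sh)\le s+1\}$, which is a closed cone. Every $h\in\mathcal K$ lies in an orthant of a coordinate subspace, specified by signs on $S$ and by at most $s+1$ further pieces. A piece is either a signed coordinate or a block with one of four sign patterns. There are at most $2^s(1+2N+4g)^{s+1}\le(10N)^{s+1}$ such orthants. Each has dimension at most

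$$d=s+(s+1)L\le(1+2/L)sL.$$

An orthant contains a non-zero null vector exactly when the corresponding signed columns have the origin in their convex hull. For large $L$, we have $M-d/2\ge\varepsilon sL/4$ and $d\le2sL$. Wendel's theorem and Hoeffding's inequality give

$$\Pr\{\mathcal K\cap\ker\Phi\ne\{0\}\}\le(10N)^{s+1}e^{-\varepsilon^2sL/16}\longrightarrow0.$$

Suppose $\mathcal K\cap\ker\Phi=\{0\}$. By (3) applied to $P_S$, Lemma 3.2(ii) holds with $k=s$. Eventually $\rho(z)\le s$, and so $z-x\in\mathcal K$. On $\mathcal K$ we have $\|\Phi h\|\ge\sigma\|h\|$ for some $\sigma>0$. Therefore $z\to x$ and $\mu\to x$.

(b) Take $k=\min(s-1,g)$ blocks. For large $L$, they contain $kL\ge(2+\varepsilon)M$ columns. With probability tending to one, the origin lies in the convex hull of these columns. By general position it is then an interior point, so their non-negative combinations fill $\mathbb R^M$.

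Thus $y=\Phi z$ for some $z\ge0$ supported on these blocks. The choice $G_i=\operatorname{diag}(z_i)$, $B_i=B(1)$ gives $\Sigma_i=z_iz_i^\top$. By (3),

$$\inf\mathcal F_\beta\le(s-1)\log\beta+O(1).$$

Since $\sigma_S>0$ almost surely, (5) shows that every near-minimizer has $\|\mu-x\|>a$ for large $\beta$. ∎

## D Proof of Proposition 3.5

(i) Both models contain the point with $\Sigma_i=x_ix_i^\top$. Thus (3) holds with $k=K_0$. By Lemma 3.2(i), $z-x$ eventually has at most $2K_0L\le M$ non-zero entries. URP gives $\mu\to x$.

(ii) The model contains $P_S$, so near-minimizers have $\mathcal F_\beta\le s\log\beta+O(1)$. Put $\theta=\beta^{-1/(4s+4)}$. Consider a block $w=\mu_i$ with covariance $\gamma B(r)$. We treat $r\ge0$; for $r<0$, conjugate by the alternating signs.

By (2), $w_1^2\le q\gamma$ and $(w_j-w_1)^2\le2Lq\gamma(1-r)$. We also have $B(r)\succeq\frac{1-r}2I$ and

$$\mathbf 1\mathbf 1^\top\preceq\Big(1+(L-1)\frac{1-r}{1+r}\Big)B(r), \tag{7}$$

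since the bracket equals $\mathbf 1^\top B(r)^{-1}\mathbf 1$ when $r<1$.

Define $E_i=\mathbb R^L$ if $\|w-w_1\mathbf 1\|_\infty\ge\theta$. Otherwise, define $E_i=\operatorname{span}\mathbf 1$ if $|w_1|\ge\theta$, and $E_i=\{0\}$ if not. Let $E=\bigoplus_iE_i$, with orthogonal projector $P_E$. The inequalities above give

$$\operatorname{dist}(\mu,E)=O(\theta),\qquad 4Lq\,\Sigma_0\succeq\theta^2P_E.$$

The spaces $E$ and $E+\mathbb R^S$ belong to a finite deterministic list. Almost surely, $\Phi$ has the largest possible rank on each. Since $M\ge s+1$, the calculation (6) forces $\dim E\le s$ for large $\beta$. Then $\Phi$ is injective on $E+\mathbb R^S$, whose dimension is at most $2s\le M$. As $\Phi(\mu-x)\to0$, we conclude that $\mu\to x$. ∎

## E Proof of Theorem 3.6

Let $\mathcal U_\beta=\{\Sigma_0\in\mathcal M:\|\mu-x\|\le a\}$, which is closed. The estimate given by $P_S$ is supported on $S$ and satisfies $\beta\|\Phi(\mu-x)\|^2\le\|x\|^2$. Hence $P_S\in\mathcal U_\beta$ for large $\beta$.

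Each $\Phi_i$ is injective, and $\mathcal F_\beta\ge\log(1+\beta\sum_i\operatorname{tr}\Phi_i\Sigma_i\Phi_i^\top)$. So the cost is coercive and attains its minimum on $\mathcal U_\beta$. At a minimizer, $\mathcal F_\beta\le s\log\beta+O(1)$. By (2), $q=O(\log\beta)$ and $\Phi(\mu-x)\to0$.

Take a block $i$ outside $S$ with $\mu_i\ne0$. The $s+L\le M$ columns in $S$ and block $i$ are independent. By (2), (4) and (5), for a fixed $\sigma>0$,

$$\mathcal F_\beta\ge s\log\frac{\beta\sigma^2a^2}{4Lq}+\log\frac{\beta\sigma^2\|\mu_i\|^2}{q}.$$

Therefore $\|\mu_i\|^2=O\big((\log\beta)^{s+1}/\beta\big)$. Since $\Phi_S$ is injective, $\mu\to x$. The constraint $\|\mu-x\|\le a$ is thus eventually strict. By continuity of $\mu$, the point is a local minimizer on $\mathcal M$. ∎

## F Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Expansion in principal minors gives

$$\sum_Jt^{|J|}\det(A_J^\top A_J)=\det(I+tH).$$

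Draw $J$ with probability $\det(A_J^\top A_J)/\det(I+H)$. Differentiating at $t=1$ gives $\mathbb E|J|=\operatorname{tr}(H(I+H)^{-1})$.

Now apply the expansion at $t=1$ to $[A,w]$, and subtract the one for $A$:

$$\sum_J\det(A_J^\top A_J)\operatorname{dist}(w,\operatorname{span}A_J)^2=\det(I+H+ww^\top)-\det(I+H).$$

The right side is $\det(I+H)\,w^\top(I+H)^{-1}w$. So the claimed inequality holds with equality in expectation, and some $J$ satisfies it. ∎

We use Warren's theorem [15] in the following form. Given $m\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables, the set where none vanishes has at most $2(4eDm/\nu)^\nu$ connected components. A direct application would lose a factor $\log L$ in the exponent. We avoid this by making each sign pattern occur in many components.

*Proof of Lemma 4.2.* For $p\ge L$ the bound exceeds $2^L$, so assume $p<L$. Let $\mathsf T_t,\mathsf U_t$ be the Chebyshev polynomials, with $\mathsf U_{-1}=0$. In the $3p$ variables $(u_k,a_k,b_k)$, define

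$$f_t=\sum_{k=1}^p\big[\mathsf T_L(a_k)\mathsf T_t(u_k)+\mathsf T_L(b_k)\mathsf U_{t-1}(u_k)\big],\qquad0\le t<L.$$

These are non-zero polynomials of degree at most $2L$. Recall that $\cos t\omega=\mathsf T_t(\cos\omega)$ and $\sin t\omega=\sin\omega\,\mathsf U_{t-1}(\cos\omega)$. After positive rescaling, each vector in the lemma therefore equals $(f_t)$ at a point where all $|\mathsf T_L(a_k)|$ and $|\mathsf T_L(b_k)|$ are below one.

Call a point of this open set *good* if the $u_k$ are distinct and no $f_t$ vanishes. Good points are dense in it. It suffices to count their sign patterns, since the corresponding closed orthants cover all limits.

Add the $3p$ polynomials $\mathsf T_L'(a_k)$, $\mathsf T_L'(b_k)$ and $\prod_{l\ne k}(u_k-u_l)$. Each value in $(-1,1)$ has $L$ preimages under $\mathsf T_L$. They are non-critical and are separated by zeros of $\mathsf T_L'$.

Starting from a good point, permute the $p$ triples and replace each $a_k,b_k$ by any preimage of the same value. This gives $p!\,L^{2p}$ points with the same vector $(f_t)$. They lie in distinct components of the set where none of the $L+3p$ polynomials vanishes. Indeed, any two either order the $u_k$ differently or are separated by a zero of some $\mathsf T_L'$.

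By Warren's theorem and $p!\ge(p/e)^p$, the number of patterns is at most

$$\frac{2\big(8eL(L+3p)/(3p)\big)^{3p}}{p!\,L^{2p}}\le2\big(8e(1+L/p)\big)^{3p}(eL/p)^p\le\big(8e(1+L/p)\big)^{4p}.\qquad∎$$

## G Proof of Theorem 4.3

Below, $C$ denotes absolute constants. We choose a small $\eta>0$ in terms of $\varepsilon$ and $\kappa$, and then a sufficiently small $c\le\eta^2$. The assumptions force $M\ge s\ge L\ge2/c$, so these dimensions may be taken large.

**Step 1: Gaussian events.** Let $T$ be a fixed union of $k=\lceil3M/L\rceil$ blocks. It has $d=kL\in[3M,4M]$ entries.

For a standard Gaussian $M\times m$ matrix, the largest singular value is at most $\sqrt M+\sqrt m+t$. If $m\le M$, the least is at least $\sqrt M-\sqrt m-t$. Each bound fails with probability at most $e^{-t^2/2}$ [17]. Outside an event of probability $e^{-\Omega(M)}$, we thus have

$$\sigma_S\ge\tfrac14,\qquad\|\Phi_S\|\le2,\qquad\|\Phi_T\|\le4.$$

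Let $Z$ be the set of non-negative unit vectors in $\mathbb R^d$, and let $\xi$ be standard Gaussian. Gordon's inequality [18] gives

$$\mathbb E\min_{\|u\|=1}\max_{z\in Z}u^\top\sqrt M\,\Phi_Tz\ \ge\ \mathbb E\max_{z\in Z}\xi^\top z-\sqrt M=(1+o(1))\sqrt{d/2}-\sqrt M.$$

Here we used that the maximum equals $\|\xi_+\|$ unless every entry of $\xi$ is negative. The right side exceeds $\sqrt M/5$ for large $M$. The min–max is $1$-Lipschitz in $\sqrt M\Phi_T$, so it exceeds $\sqrt M/10$ with probability $1-e^{-\Omega(M)}$. The convex set $\{\Phi_Tz:z\ge0,\ \|z\|\le1\}$ then contains the ball of radius $1/10$.

Gaussian concentration also gives $\|x\|^2\le(1+\varepsilon)s$, except with probability $e^{-\varepsilon^2s/(18\kappa)}$. On these events, every admissible $y$ has $\|y\|\le4\sqrt s$. Hence $y=\Phi z$ for some $z\ge0$ supported on $T$, with $\|z\|^2\le Cs$.

**Step 2: A point of low cost.** Take $G_i=\operatorname{diag}(z_i)$ and $B_i=B(r)$, as permitted by (A). Put $\delta=1-r$. By (7),

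$$y^\top\Sigma_y^{-1}y\le z^\top\Sigma_0^+z\le k(1+L\delta)\le8cs.$$

Let $\ell=\lceil M/(\eta s)\rceil$, so that $\ell\le L$ and $\ell\le2M/(\eta s)$. Condition a Gaussian vector with covariance $B(r)$ on its entries $1,\ell+1,2\ell+1,\dots$. This splits $B(r)$ into two positive semidefinite matrices. The covariance of the conditional mean has rank at most $2L/\ell$. The conditional covariance has diagonal entries at most $1-r^{2\ell}\le2\ell\delta$.

Correspondingly, $\Phi\Sigma_0\Phi^\top=X+Y$ with $X,Y\succeq0$ and

$$\operatorname{rank}X\le2d/\ell\le8\eta s,\qquad\operatorname{tr}X\le Cs,\qquad\beta\operatorname{tr}Y\le C\beta\ell\delta s\le C\eta s.$$

By concavity,

$$\log\det(I+\beta X+\beta Y)\le\log\det(I+\beta X)+\beta\operatorname{tr}Y\le8\eta s\log(1+C\beta/\eta)+C\eta s.$$

Since $\eta s\ge1$, every near-minimizer satisfies

$$\mathcal F_\beta\le\eta's(1+\log\beta),\qquad\eta'=C\eta\log(e/\eta). \tag{8}$$

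**Step 3: Low cost gives a sparse approximation.** Fix a near-minimizer. Let $\Sigma_S$ be its restriction to $S$, and put $H=\sqrt\beta\,\Sigma_S/16$. By (4),

$$\mathcal F_\beta\ge\log\det(I+\sqrt\beta H)+q.$$

For $b\ge1$ and $t\ge0$, concavity gives $\log\frac{1+bt}{1+t}\ge\frac t{1+t}\log b$. Together with $\log(1+t)\ge\frac t{1+t}$, this yields

$$\log(1+bt)\ge\frac t{1+t}(1+\log b).$$

Apply it to the eigenvalues of $H$, with $b=\sqrt\beta$. From (8) we obtain $\operatorname{tr}(H(I+H)^{-1})\le2\eta's$. Since $\mu_S$ lies in the range of $H$ and $1+\log\beta\le2\sqrt\beta$, we also have

$$\mu_S^\top(I+H)^{-1}\mu_S\le16q/\sqrt\beta\le32\eta's.$$

Put $\tau=34\eta'$, and assume $c\le\tau\le\frac12$. By Lemma 4.1, for any factorization $H=AA^\top$, some combination $w$ of at most $\tau s$ columns of $A$ satisfies

$$\|\mu_S-w\|^2\le\tau s. \tag{9}$$

**Step 4: The approximation lies in one of few orthants.** We construct a deterministic family $\mathcal Q$ of closed orthants of $\mathbb R^S$ with

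$$\log|\mathcal Q|\le C\tau\log(e/\tau)\,s, \tag{10}$$

such that, for a suitable $A$, one of them contains $w$.

*Toeplitz case.* By Carathéodory's representation [19], a real positive semidefinite Toeplitz matrix has entries $\sum_m\lambda_m\cos(\omega_m(j-l))$, a finite sum with $\lambda_m\ge0$. We may therefore choose each column of $A$ to be supported on one block, and to equal $G_i$ times a sinusoid there.

Then $w_i=G_iv_i$, where $v_i$ is a sum of $p_i$ sinusoids and $\sum_ip_i\le\tau s$. Because $G_i\ge0$, every closed orthant containing $v_i$ also contains $w_i$.

There are at most $2^{\tau s+K_0}\le2^{2\tau s}$ choices of $(p_i)$. The function $p\mapsto4p\log(8e(1+L/p))$, extended by zero at $p=0$, is concave and increasing. By Lemma 4.2 and Jensen's inequality, each choice needs at most $\big(8e(1+1/\tau)\big)^{4\tau s}$ orthants. This proves (10).

*Equal case.* Write the common correlation matrix as $RR^\top$, with $R\in\mathbb R^{L\times L}$. Take $A$ proportional to $\operatorname{diag}(G_iR)$. Then $w_i=G_iR\alpha_i$, where $\alpha\in\mathbb R^s$ has at most $\tau s$ non-zero entries. There are at most $(e/\tau)^{\tau s}$ possible supports.

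For each support, the $s$ entries of $(R\alpha_i)_i$ are quadratic polynomials in at most $L^2+\tau s\le2\tau s$ variables. Here we used $K_0\ge L/c$. Replace any identically zero polynomial by the constant one. Warren's theorem bounds the number of strict sign patterns by $2(4e/\tau)^{2\tau s}$. By density, their closed orthants cover all the values. This again proves (10).

**Step 5: The signal is far from all these orthants.** Fix an orthant $Q$. Each entry of $x$ is symmetric, so $\mathbb E\operatorname{dist}(x_S,Q)^2=s/2$.

This distance is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Its variance is therefore at most $\kappa$, and its mean is at least $\sqrt{s/2-\kappa}$. For large $s$, Gaussian concentration gives

$$\Pr\Big\{\operatorname{dist}(x_S,Q)<\Big(\frac1{\sqrt2}-\frac\varepsilon8\Big)\sqrt s\Big\}\le e^{-\varepsilon^2s/(512\kappa)}.$$

Choose $\eta$ so small that $\sqrt\tau\le\varepsilon/8$ and the right side of (10) is at most $\varepsilon^2s/(1024\kappa)$. A union bound then covers every $Q\in\mathcal Q$. With (9), we get

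$$\|\mu-x\|^2\ge\Big(\frac1{\sqrt2}-\frac\varepsilon4\Big)^2s\ge\frac{1-\varepsilon}{2(1+\varepsilon)}\|x\|^2\ge\Big(\frac12-\varepsilon\Big)\|x\|^2.$$

The exceptional events depend only on $\Phi$ and $x$. For sufficiently small $c$, their total probability is at most $e^{-cs}$. The bound therefore holds simultaneously for all admissible $n$, $\beta$ and $\mathcal M$, and all near-minimizers. ∎
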